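# Short Proofs of Asymptotic Normality for Semiparametric Dynamic Portfolio Choice in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Averaging kernel estimates of marginal optimal portfolios is a practical way to condition an investment rule on many variables. The main theorem of Chen, Li, Linton and Lu (2016) states that this average is asymptotically normal at the univariate rate, for fixed dimensions and geometrically α-mixing data. We give a short proof from one covariance inequality and the central limit theorem for independent variables. The statement needs repair: we normalise its variance, extend its moment condition to a neighbourhood of the optimum, and work at Lebesgue points of the conditional moments. The marginal limits then hold if and only if the smoothing bias is negligible. Counterexamples show that the moment and bias conditions cannot be dropped. Under further smoothness, moment and bandwidth conditions, we also prove root-$T$ normality of the estimated averaging weights, with a corrected variance. That proof uses Fourier inversion in place of exponential inequalities and U-statistic bounds.

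## 1 Introduction

Optimal portfolios change with the information available to the investor. Brandt (1999) estimates this dependence by kernel smoothing of the first-order conditions, which becomes inaccurate when there are many conditioning variables. Building on Li, Linton and Lu (2015), Chen, Li, Linton and Lu (2016), henceforth CLLL, smooth in one variable at a time and average the resulting portfolios. Their main result, Theorem 3.1, gives a normal limit at rate $\sqrt{Th}$, where $T$ is the sample size and $h$ is the bandwidth. Its companion, Theorem 4.1, gives a root-$T$ limit for the estimated averaging weights. All our comments and equation references concern their version of September 15, 2015.

CLLL obtain Theorem 3.1 from a Taylor expansion that presupposes consistency, a law of large numbers for kernel sums, and a central limit theorem for mixing kernel sums. The last carries most of the work, and its usual proof uses large and small blocks and truncation (Robinson, 1983; Fan and Yao, 2003). For Theorem 4.1, they first derive a uniform rate by covering, truncation and a Bernstein inequality, and then approximate several double sums. We know of no other proof of either theorem. General tools for the second include uniform Bahadur representations (Kong, Linton and Xia, 2010) and bounds for dependent U-statistics (Dehling and Wendler, 2010).

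Our objective is to remove this machinery. For Theorem 3.1, two telescoping sums show that a kernel sum has nearly the same characteristic function as a sum of independent copies. This one estimate gives both the central limit theorem and the law of large numbers, and concavity makes a separate consistency proof unnecessary. The lower bound on the bandwidth is also weakened to $Th\to\infty$. For Theorem 4.1, Fourier inversion reduces the stochastic remainders to the variance of an ordinary sample mean.

The devices have a history. The closest work to our first argument is Bardet, Doukhan, Lang and Ragache (2008), whose dependent Lindeberg lemma is essentially our first telescoping step. The second step follows Rio (1995) and Coulon-Prieur and Doukhan (2000), and the resulting bound resembles that of Newman (1980). El Machkouri (2011) also avoids blocks for kernel density estimators. We handle unbounded scores by Hölder's inequality, without conditions on conditional cross-moments. The use of concavity follows Hjort and Pollard (1993). Fourier bounds for kernel estimators go back to Parzen (1962), Watson and Leadbetter (1963) and Bierens (1983), and Andrews (1995) uses them in semiparametric problems. Factorising a double sum by a Fourier integral is also a familiar device. Our contribution is to show that these elementary tools suffice for the whole of both proofs.

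Neither theorem is correct exactly as printed, so we state each repair next to the result. Section 2 fixes the notation, Section 3 gives the main theorem, and Section 4 treats the averaging weights. Section 5 contains the counterexamples and Section 6 concludes. Appendix A lists the assumptions and Appendix B gives the proofs.

## 2 Methodology for estimating the portfolio

The number $n$ of assets and the number $J$ of conditioning variables are fixed. Let $\mathbf R_t=(R_{1t},\dots,R_{nt})^\top$ be the gross returns in period $t$. Let $X_{1t},\dots,X_{Jt}$ be the conditioning variables known at the start of that period, which CLLL index by $t-1$. Write $Z_t=(X_{1t},\dots,X_{Jt},\mathbf R_t)$, and let $X_{jt}$ have density $f_j$ and support $\mathcal X_j$.

By the budget constraint, a portfolio is determined by its first $n-1$ weights $w$. It yields wealth $R_{nt}+w^\top D_t$, where $D_t=(R_{1t}-R_{nt},\dots,R_{n-1,t}-R_{nt})^\top$. For a concave utility $u$, the gradient and the negative Hessian of realised utility are

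$$\psi_t(w)=D_t\,\dot u(R_{nt}+w^\top D_t),\qquad H_t(w)=-D_tD_t^\top\ddot u(R_{nt}+w^\top D_t).$$

The marginal optimal portfolio $w_j(z)$ solves $\mathsf E[\psi_t(w)\mid X_{jt}=z]=0$. Given a kernel $K$, its estimator $\widehat w_j(z)$ solves

$$S_j(w;z):=\frac1{Th}\sum_{t=1}^TK\Big(\frac{X_{jt}-z}{h}\Big)\psi_t(w)=0.\tag{2.1}$$

For $\mathbf x=(x_1,\dots,x_J)$ and weights $\mathbf a=(a_1,\dots,a_J)$ summing to one, put

$$w_{\mathbf a}(\mathbf x)=\sum_ja_jw_j(x_j),\qquad \widehat w_{\mathbf a}(\mathbf x)=\sum_ja_j\widehat w_j(x_j).$$

We abbreviate $w_{jt}=w_j(X_{jt})$, $\xi_{jt}=\psi_t(w_{jt})$ and $G_{jt}=H_t(w_{jt})$. Thus $\mathsf E[\xi_{jt}\mid X_{jt}]=0$, and $G_{jt}$ is positive semidefinite. Fix a regular conditional distribution of $Z_t$ given $X_{jt}$. For a function $Y_t$ of $Z_t$, define

$$m_j[Y](z)=f_j(z)\,\mathsf E[Y_t\mid X_{jt}=z],$$

with value zero outside $\mathcal X_j$. Finally, let $\Gamma_j=m_j[G_j]$, which is $-\boldsymbol\Lambda_j$ in CLLL.

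## 3 Large sample theory

We first specify the evaluation points. With $p>2$ and $r_0>0$ as in Appendix A, let

$$\rho_{jt}(r)=\sup_{\|v\|\le r}\|H_t(w_{jt}+v)-G_{jt}\|,\qquad F_{jt}=\|\xi_{jt}\|+\|G_{jt}\|+\rho_{jt}(r_0).$$

A point $x$ is a Lebesgue point of $m$ if $m(x)$ is finite and $h^{-1}\int_{x-h}^{x+h}\|m(z)-m(x)\|\,dz\to0$. Call $x_j$ *regular* if $f_j(x_j)>0$ and $x_j$ is a Lebesgue point of $m_j[Y]$ for each $Y$ in the countable list

$$\xi_j\xi_j^\top,\qquad G_j,\qquad F_j^p,\qquad \rho_j(r_0/k),\quad k=1,2,\dots\tag{3.1}$$

Every point of positive density at which these functions are finite and continuous is regular. Even without continuity, Assumptions 3 and 5 and the Lebesgue differentiation theorem show that $X_{jt}$ is regular with probability one. Some restriction on $x_j$ is unavoidable, because conditional moments are determined only almost everywhere.

Define the bias of the first-order condition and the variance matrices by

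$$\beta_j=\mathsf E\,S_j(w_j(x_j);x_j),\qquad \Xi_j=m_j[\xi_j\xi_j^\top](x_j)\int K^2,\qquad \Omega_j=\Gamma_j(x_j)^{-1}\,\Xi_j\,\Gamma_j(x_j)^{-1}.$$

**THEOREM 3.1.** *Suppose that $n$ and $J$ are fixed, Assumptions 1–5 hold, $h\to0$, $Th\to\infty$, and $x_1,\dots,x_J$ are regular. Then each $\widehat w_j(x_j)$ exists and is unique with probability tending to one.*

*(i) For each $j$,*

$$\sqrt{Th}\,[\widehat w_j(x_j)-w_j(x_j)]\xrightarrow{d}\mathsf N(0,\Omega_j)\tag{3.2}$$

*if and only if $\sqrt{Th}\,\beta_j\to0$.*

*(ii) If $\sqrt{Th}\,\beta_j\to0$ for all $j$, the convergence in (3.2) is joint and the limits are independent. Hence, for every fixed $\mathbf a$,*

$$\sqrt{Th}\,[\widehat w_{\mathbf a}(\mathbf x)-w_{\mathbf a}(\mathbf x)]\xrightarrow{d}\mathsf N\Big(0,\sum_ja_j^2\Omega_j\Big).\tag{3.3}$$

*(iii) The condition $\sqrt{Th}\,\beta_j\to0$ holds if $Th^3\to0$. It also holds if $Th^4\to0$ and $\mu_j=m_j[\psi(w_j(x_j))]$ satisfies*

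$$\mu_j(x_j+v)+\mu_j(x_j-v)=O(|v|^{3/2})\quad\text{as }v\to0.\tag{3.4}$$

Since $\mu_j(x_j)=0$, condition (3.4) holds whenever $\mu_j$ is twice differentiable at $x_j$. The theorem then covers every bandwidth allowed by CLLL, who require $Th^4\to0$ and $T^{1-1/p}h/\log T\to\infty$.

Apart from specifying the evaluation points, we have made three repairs.

1. The variance matrices printed in CLLL are of order $h$. Ours are their limits after division by $h$.
2. Assumption 5 extends their moment condition on the Hessian from the optimum to a neighbourhood of it. It is automatic for quadratic utility, and for CRRA utility with a uniformly interior optimum (Appendix A). Without it the theorem fails (Example 5.1).
3. Their equation (B.4) asserts a bias of order $h^2$, which does not follow from their assumptions (Example 5.2). By part (i), our bias condition excludes no case in which (3.2) is true under the other hypotheses.

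## 4 Data-driven averaging weights

Let $b=(a_1,\dots,a_{J-1})^\top$. Let $c_1,\dots,c_{J-1}$ be the unit vectors of $\mathbb R^{J-1}$, and put $c_J=-(1,\dots,1)^\top$ and $V_t=\sum_jc_jw_{jt}^\top$. Then $\sum_ja_jw_{jt}=w_{Jt}+V_t^\top b$.

The optimal weights $a_{10},\dots,a_{J0}$, whose first $J-1$ entries form $b_0$, satisfy $\mathsf E[V_t\psi_t(\pi_t)]=0$ with $\pi_t=\sum_ja_{j0}w_{jt}$. The estimator $\widehat b$ solves

$$\Psi(b):=\frac1T\sum_{t=1}^T\widehat V_t\,\psi_t(\widehat w_{Jt}+\widehat V_t^\top b)=0,$$

where the hats indicate that each $w_j$ is replaced by $\widehat w_j$. Define

$$\Delta=\mathsf E[V_tH_t(\pi_t)V_t^\top],\qquad B_{jt}=c_j\psi_t(\pi_t)^\top-a_{j0}V_tH_t(\pi_t),$$

$$\varphi_t=V_t\psi_t(\pi_t)+\sum_j\mathsf E[B_{jt}\mid X_{jt}]\,\big(\mathsf E[G_{jt}\mid X_{jt}]\big)^{-1}\xi_{jt},\qquad \Sigma=\sum_{k\in\mathbb Z}\mathsf E[\varphi_0\varphi_k^\top].$$

**THEOREM 4.1.** *Suppose that $n$ and $J$ are fixed, Assumptions 1–4 and 6 hold, $\Delta$ is non-singular, $Th^4\to0$ and $Th^2\to\infty$. Then $\widehat b$ exists and is unique with probability tending to one, and*

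$$\sqrt T\,(\widehat b-b_0)\xrightarrow{d}\mathsf N(0,\Delta^{-1}\Sigma\Delta^{-1}).$$

The sum in $\varphi_t$ is the first-step adjustment familiar from Newey (1994). The formula in CLLL amounts to replacing $B_{jt}$ by $+a_{j0}V_tH_t(\pi_t)$. A sign is lost in their (B.2), and the term $c_j\psi_t(\pi_t)^\top$ is lost in their (B.20). Example 5.3 shows that the two variances differ.

The two bandwidth conditions are absent from their statement, but their proof neglects terms of orders $\sqrt T h^2$ and $\log T/(\sqrt Th)$. Assumption 6 is also additional. It justifies the quadratic Taylor remainders and bias bounds that their proof uses, and we do not claim that it is minimal.

## 5 Counterexamples

In each example $n=2$, the $Z_t$ are independent and identically distributed, and the assumptions of the corresponding theorem in CLLL hold. We omit the subscript $t$ where possible and write $N=Th$.

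**EXAMPLE 5.1.** Let $u(v)=-e^{-v}$, $J=1$ and $h=T^{-1/2}$. Let $X$ be uniform on $[-1,1]$ and independent of the returns. The pair $(R_1,R_2)$ equals $(0,1)$ or $(Y+Y^2,Y)$ with equal probabilities, where $\mathsf P(Y>y)=1/y$ for $y\ge1$. Since $\mathsf E[Y^2e^{-Y}]=e^{-1}$, we have $w_1\equiv0$ and $\beta_1=0$. Both $\xi_1$ and $G_1$ are bounded.

Fix $|x|<1$ and consider $S_1(-N^{-1/2};x)$. Its negative terms sum to $O_P(1)$. For a small $c>0$, each observation has probability of order $hN^{-3/4}$ of having kernel weight at least $c$ and $R_2>N^{3/4}$. Such an observation therefore occurs with probability tending to one, and it contributes at least $cN^{-1}\exp(N-N^{3/4})$. As $S_1$ decreases in $w$, it follows that $\mathsf P(\sqrt N\,\widehat w_1(x)\le-1)\to0$. Since $\Omega_1>0$, (3.2) fails at every interior point.

In the next two examples, $u(v)=5v-v^2/2$ and $R_2=5-DY$, where $D=R_1-R_2$ is an independent fair sign. Then $\psi(w)=Y-w$ and $H=1$. The noise $\varepsilon$ is independent of the conditioning variables and uniform on $[-1,1]$.

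**EXAMPLE 5.2.** Let $J=1$ and $Y=X+\varepsilon$, where $X$ has density $\frac12+\frac14\operatorname{sgn}(z)|z|^{1/8}$ on $[-1,1]$. Then $w_1(z)=z$, Assumption 5 holds, and $x=0$ is regular. At this point,

$$\beta_1=\tfrac14h^{9/8}\int|v|^{9/8}K(v)\,dv.$$

For $h=T^{-2/7}$ we have $Th^4\to0$, but $\sqrt N\beta_1$ grows like $T^{1/28}$. By Theorem 3.1(i), (3.2) fails.

**EXAMPLE 5.3.** Let $J=2$, $h=T^{-1/3}$ and $Y=X_1+X_2+\varepsilon$, with $X_1,X_2$ independent and uniform on $[-1,1]$. Theorem 4.1 applies with $w_j(z)=z$, $b_0=1/2$ and $V=X_1-X_2$. Here $B_1=X_2+\varepsilon$ and $B_2=-X_1-\varepsilon$, so the adjustment vanishes and

$$\varphi=\tfrac12(X_1^2-X_2^2)+V\varepsilon,\qquad \Sigma=4/15.$$

The formula in CLLL gives $\varphi+\frac12V\varepsilon$ in place of $\varphi$, with variance $49/90$.

## 6 Conclusions

After the stated repairs, both fixed-dimensional limit theorems of CLLL follow from concavity and elementary covariance bounds. The proofs need no blocking, truncation, covering or exponential inequality, beyond the classical central limit theorem for a fixed stationary sequence quoted in the last step for the weights. We have not reproved their uniform rate (Theorem 3.3), which is no longer needed here, or their extensions to diverging dimension (Theorems 3.2 and 4.2).

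## A Assumptions

**ASSUMPTION 1.** The utility $u$ is concave and twice continuously differentiable on an open interval $I$. Each $w_j$ is the restriction to $\mathcal X_j$ of a twice continuously differentiable function.

**ASSUMPTION 2.** The process $\{Z_t\}$ is strictly stationary and α-mixing, with $\alpha_k\le C\gamma_0^k$ for some $0<\gamma_0<1$.

**ASSUMPTION 3.** Each $\mathcal X_j$ is compact and $f_j$ is continuous on it. The pairs $(X_{js},X_{lt})$ with $(j,s)\ne(l,t)$ have uniformly bounded densities. For some $p>2$, $\mathsf E\|\xi_{jt}\|^p+\mathsf E\|G_{jt}\|^p<\infty$ for all $j$. The matrix $\mathsf E[G_{jt}\mid X_{jt}=z]$ is non-singular for $z\in\mathcal X_j$.

**ASSUMPTION 4.** The kernel $K$ is a symmetric Lipschitz probability density that vanishes outside $[-1,1]$.

**ASSUMPTION 5.** For some $r_0>0$, $\mathsf E[\rho_{jt}(r_0)^p]<\infty$ for all $j$. Here $\rho_{jt}(r)=\infty$ if a portfolio within distance $r$ of $w_{jt}$ yields wealth outside $I$.

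**ASSUMPTION 6.** (i) Each $\mathcal X_j$ is an interval on which $\Gamma_j$ is Lipschitz and non-singular.

(ii) There are $r_0>0$ and a function $M_t$ of $Z_t$ such that $\mathsf EM_t^p<\infty$ and $\mathsf E[M_t\mid X_{jt}]\le C$ for all $j$. On each ball of radius $r_0$ about $w_{1t},\dots,w_{Jt}$ or $\pi_t$, wealth lies in $I$, and $M_t$ bounds $\|\psi_t\|$, $\|H_t\|$ and the Lipschitz constant of $H_t$.

Assumptions 1–4 follow from those with the same numbers in CLLL, with $p=2+\delta$. Our time index shifts the mixing coefficients by one lag, and the support of $K$ is normalised by rescaling $h$.

Assumption 5 holds for quadratic utility, where $\rho_{jt}=0$, and for bounded returns when $I=\mathbb R$. For CRRA utility with risk aversion $\gamma$, suppose that all portfolios within $2r_0$ of $w_{jt}$ yield positive wealth almost surely. Portfolios within $r_0$ then yield at least half the wealth of $w_{jt}$. Hence $\rho_{jt}(r_0)\le2^{\gamma+1}\|G_{jt}\|$, and Assumption 5 follows from Assumption 3.

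## B Proofs of the theoretical results

Write $N=Th$, $\kappa=1-2/p$ and $\|Y\|_p=(\mathsf E|Y|^p)^{1/p}$. Constants $C$ do not depend on $T$, and $T$ is taken large. For complex variables, $\mathsf{Cov}(Y,Y')=\mathsf E[YY']-\mathsf EY\,\mathsf EY'$.

The only result on mixing used for Theorem 3.1 is the inequality of Davydov (1968). If $Y$ is a function of $(Z_t)_{t\le s}$ and $Y'$ is a function of $(Z_t)_{t\ge s+k}$, then

$$|\mathsf{Cov}(Y,Y')|\le C\alpha_k^\kappa\|Y\|_p\|Y'\|_p.\tag{B.1}$$

We pair it with Hölder's inequality. If $Y$ and $Y'$ have $p$-th absolute moments $O(h)$ and $\mathsf P(YY'\ne0)=O(h^2)$, then

$$\mathsf E|YY'|\le\|Y\|_p\|Y'\|_p\,\mathsf P(YY'\ne0)^\kappa=O(h^{1+\kappa}).\tag{B.2}$$

**LEMMA B.1.** *Let Assumptions 2 and 3 hold, $h\to0$ and $N\to\infty$. Let $U_t=g_T(Z_t)$ be real and vanish unless $|X_{jt}-x_j|\le h$ for some $j$. If $\mathsf E|U_t|^p=O(h)$ and $h^{-1}\mathsf EU_t^2\to\sigma^2\ge0$, then*

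$$N^{-1/2}\sum_{t=1}^T(U_t-\mathsf EU_t)\xrightarrow{d}\mathsf N(0,\sigma^2).$$

PROOF. Fix $\tau\in\mathbb R$ and put

$$\zeta_t=e^{i\tau U_t/\sqrt N}-1,\qquad P_t=\prod_{s=1}^t(1+\zeta_s),\qquad P_0=1,\qquad \chi=1+\mathsf E\zeta_1.$$

Then $\mathsf EP_t=\chi\,\mathsf EP_{t-1}+\mathsf{Cov}(P_{t-1},\zeta_t)$ and $P_{t-1}=1+\sum_{s<t}P_{s-1}\zeta_s$. Since $|\chi|\le1$,

$$|\mathsf EP_T-\chi^T|\le\sum_{1\le s<t\le T}|\mathsf{Cov}(P_{s-1}\zeta_s,\zeta_t)|.\tag{B.3}$$

Note that $|P_{s-1}\zeta_s|=|\zeta_s|\le|\tau U_s|/\sqrt N$. The density bounds give $\mathsf P(U_sU_t\ne0)\le Ch^2$ and $\mathsf P(U_t\ne0)\le Ch$, so $\mathsf E|U_t|\le Ch$ by Hölder's inequality. Each term of (B.3) is therefore at most $Ch^\kappa/T$ by (B.2), and at most $Ch^{-\kappa}\alpha_{t-s}^\kappa/T$ by (B.1). Using $\min(y,y')\le y^{3/4}y'^{1/4}$, we obtain

$$|\mathsf EP_T-\chi^T|\le Ch^{\kappa/2}\sum_{k\ge1}\alpha_k^{\kappa/4}\to0.$$

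Centring multiplies $\mathsf EP_T$ and $\chi^T$ by the same number of modulus one. We may therefore assume that the $U_t$ are independent. The normalised sum then has variance $h^{-1}\mathsf{Var}(U_t)\to\sigma^2$, and the $p$-th absolute moments of its terms add up to $O(N^{1-p/2})=o(1)$. Lyapunov's theorem finishes the proof, or Chebyshev's inequality if $\sigma=0$. ∎

**LEMMA B.2.** *Let $S$ be the gradient of a concave $C^2$ function on an open convex set containing the ball $\|w-w_0\|\le r$.*

*(i) If $-\nabla S\succeq\lambda\,\mathrm{Id}$ on the ball and $\|S(w_0)\|<\lambda r$, then $S$ has exactly one zero $\widehat w$, and $\|\widehat w-w_0\|\le\|S(w_0)\|/\lambda$.*

*(ii) Let $S$ be random, and let $S$ and $r$ depend on $T$. Suppose that $S(w_0)=o_P(r)$ and that $-\nabla S=A+o_P(1)$ uniformly on the ball, with $A$ fixed and positive definite. Then $S$ has exactly one zero with probability tending to one, and $S(w_0)=[A+o_P(1)](\widehat w-w_0)$.*

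PROOF. For $\|v\|\le r$ we have $v^\top S(w_0+v)\le\|v\|\,\|S(w_0)\|-\lambda\|v\|^2$. This is negative when $\|v\|=r$, so the maximum over the ball is attained in its interior, at a zero of $S$. The same inequality gives the bound. The zeros of $S$ are the global maximisers and form a convex set, so strict concavity on the ball gives uniqueness. For (ii), apply (i) and integrate $\nabla S$ from $w_0$ to $\widehat w$. ∎

**PROOF OF THEOREM 3.1.** Write $K_{jt}=K((X_{jt}-x_j)/h)$, $\psi_{jt}=\psi_t(w_j(x_j))$ and $S_j^0=S_j(w_j(x_j);x_j)$. By regularity, for $Y$ in (3.1) and $q\ge1$,

$$h^{-1}\mathsf E[K_{jt}^qY_t]=\int K(v)^q\,m_j[Y](x_j+hv)\,dv\to m_j[Y](x_j)\int K^q.\tag{B.4}$$

In particular, $\mathsf E(K_{jt}F_{jt})^q=O(h)$ for $q=p$, and hence for $1\le q\le p$ by Hölder's inequality.

*The score.* When $K_{jt}\ne0$ we have $\|w_{jt}-w_j(x_j)\|\le Ch$, and so $\|\psi_{jt}-\xi_{jt}\|\le ChF_{jt}$. Together with $\mathsf E[K_{jt}\xi_{jt}]=0$ and (B.4), this gives

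$$\beta_j=O(h),\qquad \mathsf E\|K_{jt}\psi_{jt}\|^p=O(h),\qquad h^{-1}\mathsf E[K_{jt}^2\psi_{jt}\psi_{jt}^\top]\to\Xi_j.$$

For $j\ne l$, (B.2) gives $h^{-1}\mathsf E[K_{jt}K_{lt}\psi_{jt}\psi_{lt}^\top]\to0$. Apply Lemma B.1 to $U_t=\sum_jK_{jt}v_j^\top\psi_{jt}$ for arbitrary vectors $v_j$. By the Cramér–Wold device,

$$\big(\sqrt N(S_j^0-\beta_j)\big)_{j\le J}\xrightarrow{d}\mathsf N\big(0,\operatorname{diag}(\Xi_1,\dots,\Xi_J)\big).\tag{B.5}$$

*The Hessian.* Apply Lemma B.1 with $\sigma=0$ to the entries of $N^{-1/2}K_{jt}G_{jt}$. With (B.4), it gives $N^{-1}\sum_tK_{jt}G_{jt}=\Gamma_j(x_j)+o_P(1)$.

Let $r=(h+N^{-1/2})^{1/2}$, so that $r\to0$ and $S_j^0=o_P(r)$. For fixed $k$ and large $T$,

$$\sup_{\|w-w_j(x_j)\|\le r}\Big\|\nabla S_j(w;x_j)+\frac1N\sum_tK_{jt}G_{jt}\Big\|\le\frac1N\sum_tK_{jt}\rho_{jt}(r_0/k).$$

By (B.4), the mean of the right side tends to $m_j[\rho_j(r_0/k)](x_j)$. This tends to zero as $k\to\infty$, by continuity of $\ddot u$ and dominated convergence. The left side is therefore $o_P(1)$.

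*Conclusion.* Since $K\ge0$, the function $S_j(\cdot\,;x_j)$ is the gradient of a concave function. The matrix $\Gamma_j(x_j)$ is positive definite, so Lemma B.2(ii) gives existence, uniqueness and

$$[\Gamma_j(x_j)+o_P(1)]\,\sqrt N\,[\widehat w_j(x_j)-w_j(x_j)]=\sqrt N(S_j^0-\beta_j)+\sqrt N\beta_j.$$

With (B.5), this proves (ii) and the sufficiency in (i).

Conversely, if (3.2) holds, then $\sqrt NS_j^0$ and $\sqrt N(S_j^0-\beta_j)$ both tend to $\mathsf N(0,\Xi_j)$. Their deterministic difference is thus bounded, and comparing the means of the limits shows that its only limit point is zero.

Part (iii) follows from $\beta_j=O(h)$ and, under (3.4), from

$$\beta_j=\int_0^1K(v)\,[\mu_j(x_j+hv)+\mu_j(x_j-hv)]\,dv=O(h^{3/2}).\qquad∎$$

We turn to Theorem 4.1. Fix $j$ and omit it from the notation. For a Lipschitz function $L$ with compact support, write

$$\mathcal K_LY(z)=\frac1N\sum_tL\Big(\frac{X_t-z}h\Big)Y_t,\qquad \mathcal K_L^\circ Y(z)=\mathcal K_LY(z)-\mathsf E\,\mathcal K_LY(z).$$

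We drop the subscript when $L=K$. The next lemma is applied entrywise to vectors and matrices.

**LEMMA B.3.** *Assume the conditions of Theorem 4.1. Let $Y_t$ and $\eta_t$ be real functions of $Z_t$, possibly depending on $T$, with bounded $L^p$ norms and $\mathsf E[\eta_t\mid X_t]=0$. Then $g=\mathcal K_L^\circ Y$ satisfies*

$$\text{(i) }\sup_z|g(z)|=o_P(1),\qquad\text{(ii) }\frac1T\sum_t\eta_tg(X_t)=O_P(N^{-1}),\qquad\text{(iii) }\frac1T\sum_tM_tg(X_t)^2=O_P(N^{-1}).$$

PROOF. Put $\Phi_Y(\omega)=T^{-1}\sum_t\big(Y_te^{i\omega X_t}-\mathsf E[Y_te^{i\omega X_t}]\big)$. Summing (B.1) over lags gives

$$\mathsf E|\Phi_Y(\omega)|^2\le C\|Y_t\|_p^2/T\quad\text{for all }\omega.\tag{B.6}$$

Since $L$ and $\dot L$ are square integrable, the Fourier transform $\ell$ of $L$ satisfies $\int(1+\omega^2)|\ell|^2<\infty$. By Cauchy–Schwarz, $\int|\ell|<\infty$. Inversion, normalised as $L(v)=\int\ell(\omega)e^{i\omega v}d\omega$, yields

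$$g(z)=\int\ell(h\omega)\,\Phi_Y(\omega)\,e^{-i\omega z}\,d\omega.$$

Hence $\mathsf E\sup|g|\le C/(\sqrt Th)\to0$, which proves (i).

The average in (ii) equals $\int\ell(h\omega)\Phi_Y(\omega)\Phi_\eta(-\omega)\,d\omega$, because $\mathsf E[\eta_te^{-i\omega X_t}]=0$. Its expected modulus is at most $C/N$ by Cauchy–Schwarz and (B.6).

For (iii), Plancherel's identity and (B.6) give

$$\mathsf E\int(g^2+h^2\dot g^2)=2\pi\int(1+h^2\omega^2)\,|\ell(h\omega)|^2\,\mathsf E|\Phi_Y(\omega)|^2\,d\omega\le C/N.$$

Square the inequality $|g(y)|\le|g(z)|+\int_y^{y+h}|\dot g|$ and average over $z\in[y,y+h]$. The result is $g(y)^2\le2h^{-1}\int_y^{y+h}(g^2+h^2\dot g^2)$. With $L_0(v)=(2-|v|)_+$, it follows that

$$\frac1T\sum_tM_tg(X_t)^2\le2\,\sup_z\mathcal K_{L_0}M(z)\int(g^2+h^2\dot g^2).$$

The supremum is $O_P(1)$ by (i) and the boundedness of $m[M]$. ∎

**PROOF OF THEOREM 4.1.** The bandwidth conditions say that $h^2+N^{-1}=o(T^{-1/2})$. Let $e(z)=\widehat w(z)-w(z)$. The pathwise bounds below hold for all $z\in\mathcal X$ on one event whose probability tends to one.

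*Step 1: the marginal estimator.* Put $\Gamma_h(z)=\mathsf E\,\mathcal KG(z)=\int K(v)\Gamma(z+hv)\,dv$. At least half of the kernel mass falls in $\mathcal X$, so $\Gamma_h\succeq3\lambda\,\mathrm{Id}$ on $\mathcal X$ for some fixed $\lambda>0$. Lemma B.3(i) gives $\mathcal KG\succeq2\lambda\,\mathrm{Id}$, $\mathcal KM\le C$ and $\sup\|\mathcal K\xi\|=o_P(1)$. By Assumption 6, for $\|v\|\le r\le r_0/2$,

$$\|\nabla S(w(z)+v;z)+\mathcal KG(z)\|\le C(r+h),\qquad\|S(w(z);z)-\mathcal K\xi(z)\|\le Ch.$$

Lemma B.2(i), with a small fixed $r$, shows that $\widehat w(z)$ exists and is unique, and that

$$\|e(z)\|\le C\big(\|\mathcal K\xi(z)\|+h\big).\tag{B.7}$$

In particular, $\sup\|e\|=o_P(1)$.

Now expand each $\psi_t(\widehat w(z))$ in (2.1) about $w(X_t)$, using $\widehat w(z)-w(X_t)=e(z)-(X_t-z)\dot w(z)+O(h^2)$. With $L(v)=vK(v)$, this gives

$$\Gamma_he-\mathcal K\xi=-(\mathcal K^\circ G)\,e+h\,(\mathcal K_LG)\,\dot w+O(\|e\|^2+h^2).$$

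Let $\iota(z)$ be the indicator that $z$ is within $h$ of an endpoint of $\mathcal X$. Since $\int L=0$ and $\Gamma$ is Lipschitz on $\mathcal X$, we have $\|\mathsf E\,\mathcal K_LG\|\le C(h+\iota)$. Using (B.7) and bounding products by sums of squares, we get

$$\|e\|^2+\|e-\Gamma_h^{-1}\mathcal K\xi\|\le CQ,\qquad Q=\|\mathcal K\xi\|^2+\|\mathcal K^\circ G\|^2+\|\mathcal K_L^\circ G\|^2+h^2+h\iota.\tag{B.8}$$

Here $\mathcal K\xi=\mathcal K^\circ\xi$ and $\mathsf E[M_t\iota(X_t)]\le Ch$. Lemma B.3(iii) therefore yields

$$\frac1T\sum_tM_tQ(X_t)=O_P(N^{-1}+h^2)=o_P(T^{-1/2}).\tag{B.9}$$

*Step 2: its average effect.* Put $Y_t=B_t\Gamma_h(X_t)^{-1}$. As $V_t$ is bounded, $\|B_t\|+\|Y_t\|\le CM_t$. By (B.8), (B.9) and the symmetry of $K$,

$$\frac1T\sum_tB_te(X_t)=\frac1T\sum_tY_t\,\mathcal K\xi(X_t)+o_P(T^{-1/2})=\frac1T\sum_t\mathcal KY(X_t)\,\xi_t+o_P(T^{-1/2}).$$

By Lemma B.3(ii), we may replace the function $\mathcal KY$ by its mean

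$$A_h(z)=\int_{z+hv\in\mathcal X}K(v)\,m[B](z+hv)\,\Gamma_h(z+hv)^{-1}\,dv.$$

The functions $A_h$ are uniformly bounded. Since $\Gamma_h\to\Gamma$ locally uniformly in the interior of $\mathcal X$, they converge to $A=m[B]\,\Gamma^{-1}$ at every interior Lebesgue point of $m[B]$. Thus $(A_h-A)(X_t)\xi_t$ has mean zero and tends to zero in $L^p$ by dominated convergence. Applying (B.6) with $\omega=0$ gives

$$\frac1T\sum_tB_te(X_t)=\frac1T\sum_tA(X_t)\,\xi_t+o_P(T^{-1/2}).\tag{B.10}$$

*Step 3: the weights.* Restore $j$ and write $e_{jt}=\widehat w_{jt}-w_{jt}$. Then $\widehat V_t=V_t+\sum_jc_je_{jt}^\top$, and Assumption 6 gives

$$\widehat V_t\,\psi_t\Big(\pi_t+\sum_ja_{j0}e_{jt}\Big)=V_t\psi_t(\pi_t)+\sum_jB_{jt}e_{jt}+O\Big(M_t\sum_j\|e_{jt}\|^2\Big).$$

Averaging over $t$ and using (B.8)–(B.10), we obtain $\sqrt T\,\Psi(b_0)=T^{-1/2}\sum_t\varphi_t+o_P(1)$.

Ibragimov's (1962) theorem states that a strictly stationary centred sequence with finite $p$-th moment, $p>2$, and $\sum_k\alpha_k^\kappa<\infty$ satisfies the central limit theorem, with variance equal to the absolutely convergent sum of its autocovariances. The sequence $\varphi_t$ is centred by the first-order conditions, and $\|\varphi_t\|\le CM_t$. Hence $\sqrt T\,\Psi(b_0)\xrightarrow{d}\mathsf N(0,\Sigma)$.

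Finally, $\Psi$ is the gradient of a concave function of $b$. Uniformly on $\|b-b_0\|\le T^{-1/4}$,

$$\Big\|\nabla\Psi(b)+\frac1T\sum_tV_tH_t(\pi_t)V_t^\top\Big\|\le C\Big(T^{-1/4}+\max_{j,t}\|e_{jt}\|\Big)\frac1T\sum_tM_t=o_P(1).$$

The average on the left tends to $\Delta$ in probability by (B.6). Lemma B.2(ii) completes the proof. ∎
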